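# Iterative Hard Thresholding Has Finite Length for Nonnegative Sparsity Optimization with a Convex Objective

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pan, Zhou, Xiu and Qi proved that iterative hard thresholding (IHT) with an Armijo-type stepsize converges to a local minimizer of the nonnegative sparsity optimization problem when the objective is restricted strongly convex and restricted strongly smooth. We show that restricted convexity suffices, provided the objective attains its minimum on each maximal face of the feasible set. Moreover, the total length of the iterates is at most a constant times the largest distance from the starting point to the solution sets of these faces. The constant depends only on the dimensions and on one stepsize parameter. We assume no boundedness, coercivity, Kurdyka–Łojasiewicz inequality or nondegeneracy of the limit. With a standard backtracking rule, restricted smoothness is not needed either. For restricted smooth objectives, attainment on all faces is necessary and sufficient for convergence at all sparsity levels. The length bound extends to any finite union of closed convex sets. It follows from a geometric theorem on paths whose steps approach only those later points that carry the same label.

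**Keywords:** sparsity constrained optimization, iterative hard thresholding, convergence, finite length, self-contracted sequence

**Mathematics Subject Classification:** 90C26, 90C30, 65K05

## 1 Introduction

We study the nonnegative sparsity optimization problem

$$\min\ f(x)\qquad \text{s.t.}\qquad x\in S_+:=\{x\in\mathbb R^n:\ x\ge 0,\ \|x\|_0\le s\},\tag{1}$$

where $1\le s<n$, $\|x\|_0$ counts the nonzero entries of $x$, and $f:\mathbb R^n\to\mathbb R$ is a $C^1$ function with a finite infimum. Typical objectives are the least squares and logistic losses, which are convex but need not be coercive on $S_+$. A basic method for (1) is iterative hard thresholding (IHT) [6, 4],

$$x^{k+1}\in \mathrm P_{S_+}\big(x^k-\alpha_k\nabla f(x^k)\big).\tag{2}$$

Pan, Zhou, Xiu and Qi [16] equipped (2) with an Armijo-type rule and called the result improved IHT (IIHT). Their main theorem [16, Thm. 3.2] states that the whole sequence converges to a local minimizer if $f$ is $2s$-restricted strongly smooth and $2s$-restricted strongly convex. Strong convexity serves two purposes in their proof: it bounds the iterates, and it makes the set of local minimizers finite.

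There are two established ways of doing without strong convexity. The first uses the Kurdyka–Łojasiewicz (KL) inequality. It gives finite length for bounded sequences [3] and, more generally, convergence of sequences that have an accumulation point at which the inequality holds [12], [1, Thm. 3.2]. Smooth convex functions can, however, violate the KL inequality [8].

The second way treats the feasible set as a finite union of convex sets. Tam [18] and Dao and Tam [10] obtained local convergence near strong fixed points, and Zaslavski [19] treated bounded orbits from arbitrary starting points. The work closest to ours is by Alcantara and Lee [1, 2]. For convex $f$ with Lipschitz gradient and a constant stepsize, they proved convergence when the sequence has an accumulation point at which the iteration map is single-valued, and they also derived rates. In the global results of both kinds, an accumulation point is either assumed or obtained from a condition such as coercivity. Without a KL or contraction property, these results do not bound the length of the sequence.

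Much more is known when the feasible set is convex. Böhm and Daniilidis [7] (see also [11]) showed that projected gradient iterates are then *self-contracted*: no step increases the distance to any later iterate. The length of such a sequence is at most a dimensional constant times its diameter [13, 9, 17], so the existence of a minimizer already implies finite length. IHT iterates are not self-contracted, and their support can change at every iteration (Examples 4.1 and 4.2). This leaves three questions for convex $f$.

(Q1) Is the length of an IHT sequence still controlled by its diameter?

(Q2) Which condition on $f$ ensures convergence when nothing is assumed about the iterates?

(Q3) Is that condition necessary?

Let $F_\Gamma$ denote the face of $\mathbb R^n_+$ with coordinates $\Gamma$. For $2s$-restricted convex $f$, our answers are as follows.

(i) (for Q1) Every stretch of the sequence has length at most $C$ times its diameter. Here $C$ depends only on $n$, $s$ and a stepsize parameter $\theta\in(0,1)$ (Theorem 3.1).

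(ii) (for Q2) If $f$ attains its minimum on each $F_\Gamma$ with $|\Gamma|=s$, then the sequence converges to a local minimizer of (1), and
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le 8C^2\max_{|\Gamma|=s}\operatorname{dist}\Big(x^0,\ \operatorname*{argmin}_{F_\Gamma}f\Big).\tag{3}$$
Without attainment, the only alternative to finite length is that $\|x^k\|\to\infty$ while $f(x^k)$ tends to an unattained infimum over a face (Theorem 3.2).

(iii) (for Q3) If $f$ is also restricted strongly smooth, then all runs at all sparsity levels up to $s$ converge if and only if $f$ attains its minimum on every face of dimension at most $s$ (Theorem 3.3).

These results apply to the algorithm of [16] as it stands. Results (i) and (ii) also hold for a backtracking rule that needs only $f\in C^1$, and with any finite union of closed convex sets in place of $S_+$.

Section 2 proves the geometric theorem on which the paper rests. Section 3 applies it to IIHT, Section 4 gives examples, and Section 5 concludes. Table 1 lists our notation.

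**Table 1: Notation.**

| Notation | Description |
|---|---|
| $\operatorname{supp}(x)$ | the set of indices $i$ with $x_i\ne0$ |
| $\mathbb R^n_\Gamma$, $F_\Gamma$ | $\{x:\operatorname{supp}(x)\subseteq\Gamma\}$ and $\mathbb R^n_\Gamma\cap\mathbb R^n_+$ |
| $\mathrm P_\Omega(x)$ | the set of points of $\Omega$ nearest to $x$ in the Euclidean norm |
| $\mathrm e_i$ | the $i$th coordinate vector |
| $\operatorname{len}(X)$, $\operatorname{diam}(X)$ | the sum of the step lengths of a path $X$, and the diameter of its vertex set |

## 2 Length of Labelled Paths

This section is purely geometric. All balls are closed. We often use the fact that, for $t\ge1$, a ball of radius $t\rho$ in $\mathbb R^n$ can be covered by at most $(3t)^n$ balls of radius $\rho$.

### 2.1 Admissible paths and their blocks

A *path* is a finite sequence $X=(x_0,\dots,x_N)$ in $\mathbb R^n$ whose *steps* $v_j:=x_{j+1}-x_j$ are nonzero. We write $h_j:=\|v_j\|$. A *subpath* consists of consecutive vertices, and an *initial segment* is a subpath that starts at the first vertex. Each step $v_j$ carries a label $c_j$.

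**Definition 2.1** *Let $A\ge1$. A labelled path is $A$-admissible if the following hold.*

*(A1) $\|x_{j+1}-x_k\|^2\le\|x_j-x_k\|^2+Ah_jh_k$ whenever $j<k<N$ and $c_j=c_k$.*

*(A2) For every $\rho>0$ and every ball of radius $\rho$, at most $A$ steps of length at least $\rho$ start in that ball.*

Admissibility is preserved by dilations, by passing to subpaths, and by splitting a label into several labels. Consider the affine functions

$$\varphi_j(z):=\|x_{j+1}-z\|^2-\|x_j-z\|^2=h_j^2-2\langle v_j,z-x_j\rangle ,\tag{4}$$

which are $2h_j$-Lipschitz. Let $J$ be a subpath with first vertex $p$ that comes after step $j$ and contains a step $k$ with $c_k=c_j$. By (A1),

$$\varphi_j(p)\le Ah_jh_k+2h_j\|x_k-p\|\le 3Ah_j\operatorname{len}(J).\tag{5}$$

Now let $I$ be a subpath with first vertex $p'$ that precedes $J$, and suppose that every label of $I$ occurs in $J$. Summing (5) gives

$$\|x-p\|^2\le\|p'-p\|^2+3A\operatorname{len}(I)\operatorname{len}(J)\qquad\text{for every vertex }x\text{ of }I.\tag{6}$$

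Suppose that $X$ uses exactly $m\ge1$ labels. Let $J_1$ be the shortest initial segment containing all $m$ labels. Let $J_2$ be the shortest such segment of the remaining path, and so on. This cuts $X$ into *blocks* $J_1,\dots,J_q$ and a remainder in which some label is missing. We denote the first vertex of $J_j$ by $p_j$ and put $\eta_j:=\operatorname{len}(J_j)$. The next definition records the properties of blocks that we need.

**Definition 2.2** *Let $B\ge1$. Points $p_1,\dots,p_q\in\mathbb R^n$ with weights $\eta_1,\dots,\eta_q>0$ form a $B$-chain if the following hold.*

*(B1) $\eta_j\le B(\|p_j-p_k\|+\eta_k)$ for $j\le k$.*

*(B2) $\|p_{j+1}-p_k\|\le\|p_j-p_k\|+B\eta_k$ for $j<k$.*

*(B3) For every $\rho>0$ and every ball of radius $\rho$, at most $B$ indices $j$ have $p_j$ in that ball and $\eta_j\ge\rho$.*

**Lemma 2.1** *Let $X$ be $A$-admissible with exactly $m$ labels. Suppose that $\operatorname{len}(I)\le K\operatorname{diam}(I)$ for every subpath $I$ in which some label is missing, where $K\ge0$. Then every initial segment $I$ of a block satisfies $\operatorname{len}(I)\le(K+1)\operatorname{diam}(I)$. Moreover, $(p_j,\eta_j)_{j\le q}$ is a $B$-chain, where $B$ depends only on $n,m,A,K$.*

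**Proof** Put $K_1:=K+1$. An initial segment of a block misses a label once its last step is removed, and that step is no longer than the diameter of the segment. This proves the first claim.

Let $j<k$ and $d:=\|p_j-p_k\|$. By (6), every vertex of $J_j$ lies within distance $(d^2+3A\eta_j\eta_k)^{1/2}$ of $p_k$. Hence $\eta_j^2\le4K_1^2(d^2+3A\eta_j\eta_k)$, which implies
$$\eta_j\le 2K_1d+12AK_1^2\eta_k\le B_1(d+\eta_k),\qquad B_1:=12AK_1^2 .$$
This gives (B1), the case $j=k$ being trivial. Using (6) again, we obtain
$$\|p_{j+1}-p_k\|^2\le d^2+3AB_1(d+\eta_k)\eta_k\le(d+3AB_1\eta_k)^2,$$
which gives (B2).

For (B3) we may assume $\rho=1$. Put $\tau:=1/(100AK_1^2)$. Fix a unit ball, and partition it into cells of diameter at most $\tau^{m+1}$, with the number of cells bounded in terms of $n,m,\tau$. Consider the blocks of length at least $1$ that start in this ball. Discard those that contain a step of length at least $\tau^m/2$ starting in the concentric ball of radius $2$. By (A2), at most $A(12\tau^{-m})^n$ blocks are discarded.

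Let $J$ be a remaining block. For each label $c$, let $t_c$ be the length of the shortest initial segment of $J$ that contains $c$. At least one of the $m+1$ intervals $(\tau^{a+1},\tau^a]$, $0\le a\le m$, contains no $t_c$. Choose such an $a$. The *type* of $J$ consists of $a$, the set $\{c:t_c\le\tau^{a+1}\}$, and the cell containing the first vertex of $J$. The number of types is bounded in terms of $n,m,\tau$. It therefore suffices to show that no two remaining blocks have the same type.

Suppose that $J$ precedes $J'$ and that both have the same type. Let $I$ be the longest initial segment of $J$ of length at most $\tau^a$. Let $I'$ be the longest initial segment of $J'$ of length at most $\tau^{a+1}$. Either $I=J$, or the step following $I$ starts in the ball of radius $2$ and so is shorter than $\tau^m/2$. In both cases $\operatorname{len}(I)\ge\tau^a/2$.

Every label $c$ of $I$ has $t_c\le\tau^a$, hence $t_c\le\tau^{a+1}$, and therefore occurs in $I'$. By (6), the squared distance from any vertex of $I$ to the first vertex of $I'$ is at most
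$$\tau^{2m+2}+3A\tau^{2a+1}\le4A\tau^{2a+1}.$$
Thus
$$\tfrac12\tau^a\le\operatorname{len}(I)\le K_1\operatorname{diam}(I)\le4K_1\sqrt{A\tau}\,\tau^a=\tfrac25\tau^a ,$$
a contradiction. □

The next lemma thins out a chain. Consecutive retained points become far apart compared with their weights, while their distance still controls the total weight between them.

**Lemma 2.2** *Let $(p_j,\eta_j)_{j\le q}$ be a $B$-chain with $q\ge2$, and let $R\ge1$. There is a set of indices containing $1$ and $q$ such that any two consecutive members $i<k$ satisfy*
$$\sum_{j=i}^k\eta_j\le K'\big(\|p_k-p_i\|+\eta_k\big)\tag{7}$$
*and, if $1<i$ and $k<q$, also*
$$\|p_k-p_i\|\ge R(\eta_i+\eta_k).\tag{8}$$
*Here $K'\ge1$ depends only on $n,B,R$.*

**Proof** For $a<b$, a *selection* is a subset of $\{a,\dots,b\}$ that contains $a$ and $b$. Let $T$ be the sum of $\|p_k-p_i\|$ over its consecutive pairs. Let $E$ be the sum of the weights of its members other than $a$ and $b$. Define $V(a,b)\ge0$ as the maximum of $T-4RE$ over all selections.

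*Step 1.* We show that
$$W:=\sum_{j=a}^b\eta_j\le K'\big(V(a,b)+\eta_b\big).\tag{9}$$
Put $R':=16R+1$ and $N_0:=B(9R')^n$. Choose a positive integer $M=M(n,B,R)$ with
$$9M^2B^2\,2^{1-M/N_0}\le1/R'.$$
Split $a+1,\dots,b-1$ into windows of $M$ consecutive indices, followed by fewer than $M$ leftover indices. Call a window *wide* if it contains indices $i<k$ with $\|p_k-p_i\|\ge R'(\eta_i+\eta_k)$. Form a selection from $a$, $b$, one such pair from each wide window, and one index of least weight from each other window.

Consider a window that is not wide, and let $i$ be its selected index. If $j$ lies in this window and $2^t\eta_i\le\eta_j<2^{t+1}\eta_i$ for an integer $t\ge0$, then $\|p_j-p_i\|\le3R'2^t\eta_i$. By (B3), there are at most $N_0$ such $j$ for each $t$. The largest weight in the window is therefore at least $2^{M/N_0-1}\eta_i$. Adding the contributions of both kinds of window gives
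$$E\le T/R'+2^{1-M/N_0}W.\tag{10}$$

Consecutive selected indices $i<k$ satisfy $k-i\le2M$. For $i\le j\le k$, (B2) gives $\|p_j-p_k\|\le\|p_i-p_k\|+2MB\eta_k$. Then (B1) gives $\eta_j\le3MB^2(\|p_i-p_k\|+\eta_k)$. There are at most $3M$ such $j$, so summing over all consecutive pairs yields
$$W\le9M^2B^2(T+E+\eta_b).\tag{11}$$

By (10), (11) and the choice of $M$, we have $R'E\le2T+E+\eta_b$, that is, $16RE\le2T+\eta_b$. Hence $V(a,b)\ge T-4RE\ge T/2-\eta_b/4$. It follows that
$$T\le2V(a,b)+\eta_b/2,\qquad E\le V(a,b)/4+\eta_b/8.$$
Now (11) gives (9) with $K':=27M^2B^2$.

*Step 2.* Take a selection that attains $V(1,q)$. Any two consecutive members $i<k$ satisfy $V(i,k)=\|p_k-p_i\|$, since otherwise inserting indices between them would increase $T-4RE$. Thus (9) gives (7).

Let $i$ be a member other than $1$ and $q$, and let $u,u'$ be the chords of the selection that end and start at $p_i$. Deleting $i$ cannot increase $T-4RE$, so
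$$4R\eta_i\le\|u\|+\|u'\|-\|u+u'\|\le2\min\{\|u\|,\|u'\|\}.$$
For consecutive members with $1<i<k<q$, this gives $\|p_k-p_i\|\ge2R\max\{\eta_i,\eta_k\}$, which implies (8). □

### 2.2 The length estimate

**Theorem 2.1** *For all $n$, $m$ and $A\ge1$ there is a constant $C$ such that every $A$-admissible path $X$ in $\mathbb R^n$ with at most $m$ labels satisfies $\operatorname{len}(X)\le C\operatorname{diam}(X)$.*

The proof rests on a dichotomy. If all steps advance in a common direction, the bound is immediate. Otherwise, at scales larger than its blocks, the path is nearly orthogonal to one of its own step directions. Lemma 2.2 then produces a coarser path that controls the length of the original and has one direction fewer available. Removing one direction at a time is reminiscent of the induction of Stepanov and Teplitskaya [17] for self-contracted curves.

**Proof** Put $\varepsilon:=1/(4n)$ and $\delta:=\varepsilon/(3(n+1))$. Fix a partition of the unit sphere into $m_0=m_0(n)$ sets of diameter at most $\delta$. Call a labelled path *aligned* if $\|v_j/h_j-v_k/h_k\|\le\delta$ whenever $c_j=c_k$. Call it *$(r,A)$-flat* if there are unit vectors $w_1,\dots,w_r$, with $|\langle w_a,w_b\rangle|\le2\varepsilon$ for $a\ne b$, such that each $w\in\{w_1,\dots,w_r\}$ satisfies

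(C1) $|\langle w,v_j\rangle|\le2\varepsilon h_j$ for $j<N$;

(C2) $|\langle w,x_k-x_j\rangle|\le\varepsilon\|x_k-x_j\|+A(h_j+h_k)$ for $j<k<N$.

Both properties pass to subpaths. We prove the following statement for $0\le r\le n$ and $m\ge0$.

> $\mathcal P(r,m)$: For each $A\ge1$ there is $C=C(n,r,m,A)$ such that $\operatorname{len}(X)\le C\operatorname{diam}(X)$ for every aligned, $A$-admissible, $(r,A)$-flat path $X$ with at most $m$ labels.

The theorem follows from $\mathcal P(0,mm_0)$, after splitting each label according to the direction of the step.

The statement $\mathcal P(r,0)$ is trivial. So is $\mathcal P(n,m)$, because an $(n,A)$-flat path has no steps. Indeed, by (C1), a step would give $n+1$ unit vectors in $\mathbb R^n$ whose Gram matrix is strictly diagonally dominant, hence nonsingular. We use downward induction on $r$ and, for fixed $r$, upward induction on $m$. It thus suffices to deduce $\mathcal P(r,m)$ from $\mathcal P(r,m-1)$ and $\mathcal P(r+1,m_0)$.

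Let $X$ be as in $\mathcal P(r,m)$. We may assume that it has exactly $m$ labels. For each label $c$, let $u_c$ be the unit direction of one step with that label. Let $u$ be the point of least norm in the convex hull of the vectors $u_c$.

*Case 1: $\|u\|\ge2\delta$.* Then $\langle u/\|u\|,u_c\rangle\ge\|u\|\ge2\delta$ for all $c$. By alignment, $\langle u/\|u\|,v_j\rangle\ge\delta h_j$ for all $j$. Summing gives $\operatorname{len}(X)\le\operatorname{diam}(X)/\delta$.

*Case 2: $\|u\|<2\delta$.* Let $K$ be the constant of $\mathcal P(r,m-1)$. By Lemma 2.1, the blocks of $X$ form a $B$-chain and $\eta_j\le(K+1)\operatorname{diam}(X)$. The remainder has length at most $K\operatorname{diam}(X)$. This settles the case $q=1$, so assume $q\ge2$.

*A new flat direction.* By Carathéodory's theorem, $u=\sum_c\lambda_cu_c$ is a convex combination in which some coefficient $\lambda_{c^*}$ is at least $1/(n+1)$. Put $w_{r+1}:=u_{c^*}$. By (C1), $|\langle w_a,w_{r+1}\rangle|\le2\varepsilon$ for $a\le r$.

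Let $i<k\le q$ and $y:=p_k-p_i$. For any label $c$, choose a step $j$ of $J_i$ with that label. By (4) and (5), $\langle v_j/h_j,p_k-x_j\rangle\ge-\frac32A\eta_k$. Since $\|x_j-p_i\|\le\eta_i$ and $X$ is aligned,
$$\langle u_c,y\rangle\ge-e,\qquad e:=\delta\|y\|+2A(\eta_i+\eta_k).$$
This holds for every $c$, including $c^*$. Consequently
$$\lambda_{c^*}\langle w_{r+1},y\rangle=\langle u,y\rangle-\sum_{c\ne c^*}\lambda_c\langle u_c,y\rangle\le2\delta\|y\|+e .$$
With $A_1:=2(n+1)A$, these two bounds show that $w=w_{r+1}$ satisfies
$$|\langle w,p_k-p_i\rangle|\le\varepsilon\|p_k-p_i\|+A_1(\eta_i+\eta_k)\qquad(i<k\le q).\tag{12}$$
By (C2), the vectors $w_1,\dots,w_r$ also satisfy (12), because the first step of a block is no longer than the block.

*A coarser path.* Apply Lemma 2.2 with $R:=A_1/\varepsilon$. Let $Y$ be the path through the selected points $p_i$ with $1<i<q$. If there are no such points, put $\operatorname{len}(Y):=0$. Label each step of $Y$ by the member of the partition of the sphere that contains its direction. Then $Y$ is aligned and has at most $m_0$ labels. By (7) and (8), a step of $Y$ from $p_i$ to $p_j$, of length $H$, satisfies
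$$R(\eta_i+\eta_j)\le H,\qquad \eta_i+\dots+\eta_j\le2K'H.\tag{13}$$
In particular, the weight of a vertex is at most the length of the step that leaves it. By (12) and (13), $Y$ is $(r+1,A_1)$-flat.

We next check admissibility. Take the step above and a later step of $Y$ starting at $p_k$, so that $k\ge j$. Apply (6) with $I=J_i\cup\dots\cup J_{j-1}$ and $J=J_k$ to obtain
$$\|p_j-p_k\|^2\le\|p_i-p_k\|^2+6AK'H\eta_k.\tag{14}$$
This gives (A1) for $Y$ with constant $6AK'$.

If $\|p_i-p_k\|\le H/4$, then $\|p_j-p_k\|\ge3H/4$, and (14) forces $\eta_k\ge H/(12AK')$. Cover a given ball of radius $\rho$ by at most $24^n$ balls of radius $\rho/8$. In each small ball, consider the vertices of $Y$ at which a step of length at least $\rho$ starts. All but the earliest of them have weight at least $\rho/(12AK')$. By (B3), $Y$ satisfies (A2) with constant $24^n+B(36AK')^n$.

All these constants depend only on $n,r,m,A$. Hence $\mathcal P(r+1,m_0)$ gives $\operatorname{len}(Y)\le C'\operatorname{diam}(X)$ with $C'=C'(n,r,m,A)$.

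Finally, sum (7) over the consecutive selected pairs. The steps of $Y$ contribute at most $2K'\operatorname{len}(Y)$. The first and last pairs contribute at most $K'(K+2)\operatorname{diam}(X)$ each. Adding the remainder, we obtain
$$\operatorname{len}(X)\le\big(2K'C'+2K'(K+2)+K\big)\operatorname{diam}(X).$$
This proves $\mathcal P(r,m)$. □

## 3 Convergence of IHT under Convexity

In this section $\Omega=F_1\cup\dots\cup F_m\subseteq\mathbb R^n$ is a union of nonempty closed convex sets, called *pieces*. For problem (1) we take $\Omega=S_+$, and the pieces are the $m=\binom ns$ faces $F_\Gamma$ with $|\Gamma|=s$. Put
$$D_f(z,x):=f(z)-f(x)-\langle\nabla f(x),z-x\rangle .$$
We use two hypotheses.

(H1) $D_f(z,x)\ge0$ for all $x,z\in\Omega$.

(H2) For some $L>0$, $D_f(z,x)\le\frac L2\|z-x\|^2$ for all $x,z\in\Omega$.

To relate them to the terminology of [16], consider all $x,z\in\mathbb R^n$ with $|\operatorname{supp}(x)\cup\operatorname{supp}(z)|\le2s$. The function $f$ is

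- *$2s$-restricted convex* ($2s$-RC) if $D_f(z,x)\ge0$ for all such pairs;
- *$2s$-restricted strongly convex* ($2s$-RSC) if $D_f(z,x)\ge\frac{l_{2s}}2\|z-x\|^2$ for all such pairs, with $l_{2s}>0$;
- *$2s$-restricted strongly smooth* ($2s$-RSS) if $D_f(z,x)\le\frac{L_{2s}}2\|z-x\|^2$ for all such pairs, with $L_{2s}>0$.

For $\Omega=S_+$, $2s$-RC implies (H1), and $2s$-RSS implies (H2) with $L=L_{2s}$.

A point $x\in\Omega$ is *$\alpha$-stationary* if $x\in\mathrm P_\Omega(x-\alpha\nabla f(x))$ for some $\alpha>0$. It is *B-stationary* if $\langle\nabla f(x),z-x\rangle\ge0$ for every $z$ that shares a piece with $x$. The first property implies the second, by the characterization of projections onto convex sets. Under (H1), a B-stationary point minimizes $f$ on every piece containing it, and so is a local minimizer on $\Omega$.

### 3.1 The algorithm

Table 2 states the method. Rule A is the rule of [16]. Rule B is the backtracking test of Beck and Teboulle [5] with a safety factor $\theta$. We omit the stopping test, allow any starting point, and break ties in the projection arbitrarily.

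**Table 2: IIHT with two stepsize rules.**

> **Step 0.** Choose $x^0\in\Omega$, $\bar\alpha>0$, $\beta\in(0,1)$ and one of the two rules below. Set $k=0$.
>
> **Step 1.** For $\alpha=\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots$, take $x^+\in\mathrm P_\Omega(x^k-\alpha\nabla f(x^k))$, until the chosen test holds.
>
> *Rule A* (requires (H2), $\bar\alpha<1/L$ and $\sigma>0$): $\ f(x^+)\le f(x^k)-\frac\sigma2\|x^+-x^k\|^2$.
>
> *Rule B* (requires $0<\theta<1$): $\ D_f(x^+,x^k)\le\frac\theta{2\alpha}\|x^+-x^k\|^2$.
>
> **Step 2.** Set $\alpha_k=\alpha$ and $x^{k+1}=x^+$. Increase $k$ by one and return to Step 1.

Under Rule A we define $\theta:=\bar\alpha L<1$. Both rules then guarantee
$$D_f(x^{k+1},x^k)\le\frac\theta{2\alpha_k}\|x^{k+1}-x^k\|^2.\tag{15}$$

**Lemma 3.1** *Let $x\in\Omega$. For all sufficiently small $\alpha>0$, every $x^+\in\mathrm P_\Omega(x-\alpha\nabla f(x))$ has the following properties.*

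*(i) If $x$ is B-stationary, then $x^+=x$.*

*(ii) Otherwise, $D_f(x^+,x)<\frac\theta{2\alpha}\|x^+-x\|^2$.*

*Both rules are well defined, and $\inf_k\alpha_k>0$ if (H2) holds.*

**Proof** Write $g:=\nabla f(x)$ and $v:=x^+-x$. Comparing $x^+$ with $x$ in the projection gives $\|v\|^2\le-2\alpha\langle g,v\rangle$, so $\|v\|\le2\alpha\|g\|$. For small $\alpha$, the point $x^+$ therefore shares a piece with $x$. In case (i) we then have $\langle g,v\rangle\ge0$, and so $v=0$.

In case (ii) there is a unit vector $d$ with $\gamma:=-\langle g,d\rangle>0$ and $x+td\in\Omega$ for small $t>0$. Comparing $x^+$ with $x+\alpha\gamma d$ gives $\|v\|^2+2\alpha\langle g,v\rangle\le-\alpha^2\gamma^2$. Hence $\|v\|/\alpha\ge\gamma^2/(2\|g\|)$. Since $D_f(x+v,x)=o(\|v\|)$, claim (ii) follows. Thus Rule B terminates.

Under (H2) we have $f(x^+)-f(x)\le\frac12(L-1/\alpha)\|v\|^2$, as in [16, Lemma 3.1]. So Rule A accepts every $\alpha\le1/(L+\sigma)$. Also, by (H2), Rule B accepts every $\alpha\le\theta/L$. □

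### 3.2 Finite length and convergence

We start with the standard one-step inequalities of the projected gradient method (cf. [5] and [7, Lemma 3.5]). The second is available only within a piece, which is why labels are needed.

**Lemma 3.2** *Assume (H1). For every $z\in\Omega$,*
$$2\alpha_k\big(f(x^{k+1})-f(z)\big)+(1-\theta)\|x^{k+1}-x^k\|^2\le\|x^k-z\|^2.\tag{16}$$
*If $z$ shares a piece with $x^{k+1}$, then*
$$2\alpha_k\big(f(x^{k+1})-f(z)\big)\le\|x^k-z\|^2-\|x^{k+1}-z\|^2.\tag{17}$$
*In particular, $\{f(x^k)\}$ is nonincreasing.*

**Proof** Write $g:=\nabla f(x^k)$, $v:=x^{k+1}-x^k$ and $y:=x^k-\alpha_kg$. By (H1) and (15),
$$2\alpha_k\big(f(x^{k+1})-f(z)\big)\le2\alpha_k\langle g,x^{k+1}-z\rangle+\theta\|v\|^2=\|x^k-z\|^2-(1-\theta)\|v\|^2-Q,$$
where $Q:=\|z-y\|^2-\|x^{k+1}-y\|^2\ge0$. This proves (16), and the choice $z=x^k$ gives monotonicity. If a piece contains both $z$ and $x^{k+1}$, then $x^{k+1}$ is the projection of $y$ onto that convex set. Hence $Q\ge\|x^{k+1}-z\|^2$, which gives (17). □

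**Theorem 3.1** *There is a constant $C=C(n,m,\theta)$ such that, under (H1), every IIHT sequence satisfies*
$$\sum_{k=a}^{b-1}\|x^{k+1}-x^k\|\le C\operatorname{diam}\{x^a,\dots,x^b\}\qquad\text{for all }a<b.$$

**Proof** Delete consecutive repetitions from $x^a,\dots,x^b$ to obtain a path $(x_0,\dots,x_N)$. Each of its steps is an IIHT step. Label each step by a piece that contains its end point.

Let $j<k<N$ and $c_j=c_k$. Then $x_{k+1}$ shares a piece with $x_{j+1}$, and $f(x_{k+1})\le f(x_{j+1})$. By (17), $\varphi_j(x_{k+1})\le0$, and therefore $\varphi_j(x_k)\le2h_jh_k$. This is (A1) with constant $2$.

For any $j<k$, (16) gives $\|x_j-x_k\|\ge\sqrt{1-\theta}\,h_j$. The starting points of steps of length at least $\rho$ are thus at mutual distance at least $\sqrt{1-\theta}\,\rho$. Comparing volumes gives (A2) with $A:=(1+2/\sqrt{1-\theta})^n>2$. Now apply Theorem 2.1. □

We can now prove our main result.

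**Theorem 3.2** *Assume (H1). Let $\{x^k\}$ be generated by IIHT, and let $C$ be the constant of Theorem 3.1.*

*(i) If $f$ attains its minimum on every piece, then*
$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le8C^2\max_{1\le i\le m}\operatorname{dist}\Big(x^0,\ \operatorname*{argmin}_{F_i}f\Big).$$

*(ii) In general, exactly one of the following holds.*

- *(a) $\sum_k\|x^{k+1}-x^k\|<\infty$, so that $\{x^k\}$ converges.*
- *(b) $\|x^k\|\to\infty$, and there is a piece $F$, containing $x^k$ for infinitely many $k$, such that $f(x^k)\to\inf_Ff$ and this infimum is not attained.*

*(iii) In case (a), the limit $x^*$ is $\alpha$-stationary and is a local minimizer of $f$ on $\Omega$. For $\Omega=S_+$, if $\|x^*\|_0<s$, then $x^*$ is a global minimizer of (1). If instead $\|x^*\|_0=s$, then $\operatorname{supp}(x^k)=\operatorname{supp}(x^*)$ for all large $k$.*

**Proof** We first derive an estimate that is used in both (i) and (ii). Fix $a\ge0$ and $D\ge0$. Suppose that for every $k\ge a$ there is a point $z^k$, sharing a piece with $x^{k+1}$, such that
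$$f(z^k)\le f(x^{k+1}),\qquad\|z^k-x^a\|\le D.\tag{18}$$
By (17), $\|x^{k+1}-z^k\|\le\|x^k-z^k\|$. The Lipschitz property of (4) then gives
$$\|x^{k+1}-x^a\|^2-\|x^k-x^a\|^2\le2D\|x^{k+1}-x^k\|.$$
Put $\Lambda_b:=\sum_{k=a}^{b-1}\|x^{k+1}-x^k\|$. Summation shows that $x^a,\dots,x^b$ lie within distance $\sqrt{2D\Lambda_b}$ of $x^a$. Theorem 3.1 now yields $\Lambda_b\le2C\sqrt{2D\Lambda_b}$. Since $b$ is arbitrary,
$$\sum_{k=a}^\infty\|x^{k+1}-x^k\|\le8C^2D.\tag{19}$$

(i) Take $a=0$. Choose a piece containing $x^{k+1}$, and let $z^k$ be a minimizer of $f$ on that piece that is nearest to $x^0$. Then (19) is the claim.

(ii) Let $f_\infty:=\lim_k f(x^k)$. Call a piece *recurrent* if it contains $x^k$ for infinitely many $k$. Choose $a$ such that no other piece contains any $x^k$ with $k\ge a$. If every recurrent piece contains a point where $f\le f_\infty$, fix one such point in each. Then (18) holds for some finite $D$, and (a) follows from (19).

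Otherwise $f>f_\infty$ on some recurrent piece $F$. Then $\inf_Ff=f_\infty$, and this infimum is not attained. The sequence cannot converge, because its limit would lie in $F$ and have value $f_\infty$. To obtain (b), it remains to show that the existence of an accumulation point $\bar x$ forces convergence. We use a local trapping argument of the kind found in [18, 10, 1].

We have $f(\bar x)=f_\infty$, so (16) gives $\|x^{k+1}-x^k\|\le(1-\theta)^{-1/2}\|x^k-\bar x\|$. Hence, whenever $x^k$ is close enough to $\bar x$, every piece containing $x^{k+1}$ also contains $\bar x$. In that case (17) gives $\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|$. So $\|x^k-\bar x\|$ is eventually nonincreasing, and it therefore tends to zero.

(iii) If $\inf_k\alpha_k>0$, pass to a subsequence along which $\alpha_k$ converges. Since $\mathrm P_\Omega$ has a closed graph, $x^*$ is $\alpha$-stationary and hence B-stationary. This covers Rule A.

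For Rule B we argue as Olikier and Waldspurger [15] do. Suppose that $x^*$ is not B-stationary. Choose a trial value $\alpha=\bar\alpha\beta^j$ for which Lemma 3.1(ii) holds at $x^*$. If this value were rejected at infinitely many iterations, the rejected points would be bounded and would have an accumulation point in $\mathrm P_\Omega(x^*-\alpha\nabla f(x^*))$. That point would violate the strict inequality of Lemma 3.1(ii). Thus $\alpha_k\ge\alpha$ for large $k$, and the preceding paragraph gives a contradiction.

So $x^*$ is B-stationary under either rule. It is a local minimizer by (H1), and it is $\alpha$-stationary by Lemma 3.1(i).

Now let $\Omega=S_+$. If $\|x^*\|_0<s$, testing B-stationarity with $z=x^*+\mathrm e_i$ and with $z=0$ gives $\nabla f(x^*)\ge0$ and $\langle\nabla f(x^*),x^*\rangle\le0$. By (H1), $x^*$ is then a global minimizer. If $\|x^*\|_0=s$, the inclusion $\operatorname{supp}(x^*)\subseteq\operatorname{supp}(x^k)$, which holds for large $k$, must be an equality. □

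Two comments relate this theorem to earlier work.

(R1) A $2s$-RSC function is coercive on each face of $S_+$, so Theorem 3.2 contains [16, Thm. 3.2]. The attainment hypothesis is much weaker. For example, it holds for $\|\Phi x-b\|^2$ with an arbitrary matrix $\Phi$, because the cone $\Phi F_\Gamma$ is finitely generated and hence closed.

(R2) Under (H2), a constant stepsize $\alpha<1/L$ is Rule B with $\bar\alpha=\alpha$ and $\theta=\alpha L$. Taking the subspaces $\mathbb R^n_\Gamma$ with $|\Gamma|=s$ as pieces gives the setting of [1]. For objectives that attain their minima on these subspaces, Theorem 3.2 removes both hypotheses of the convergence statement in [1, Thm. 2.1(b)], namely the accumulation point and the single-valuedness. It also strengthens the conclusion to a uniform bound on the length.

The next result shows that attainment is the exact condition.

**Theorem 3.3** *Let $f$ be $2s$-RC and $2s$-RSS. The following are equivalent.*

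*(i) $f$ attains its minimum on $F_\Gamma$ whenever $|\Gamma|\le s$.*

*(ii) For every $t\in\{1,\dots,s\}$, every IIHT sequence on $\{x\ge0:\|x\|_0\le t\}$ has finite length, for all starting points and all parameters allowed in Table 2.*

*(iii) All the sequences in (ii) are bounded.*

**Proof** Theorem 3.2(i) gives (i)⇒(ii), and (ii)⇒(iii) is clear.

Suppose that (i) fails. Let $\Gamma$ be a minimal set for which the minimum is not attained, and put $t:=|\Gamma|\ge1$. By minimality, $f$ attains a minimum value $c$ on the union of the proper faces of $F_\Gamma$, and necessarily $c>\inf_{F_\Gamma}f$. Choose $x^0\in F_\Gamma$ with $f(x^0)<c$. Put $L:=L_{2s}$ and $Z:=\{x\in F_\Gamma:f(x)\le f(x^0)\}$.

Let $x\in Z$. Restricted smoothness, applied to $x$ and $x-L^{-1}\nabla_if(x)\mathrm e_i$, gives
$$|\nabla_if(x)|\le G:=\big(2L(f(x^0)-\inf_{\mathbb R^n} f)\big)^{1/2}\qquad(1\le i\le n).$$
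For $i\in\Gamma$ it also gives
$$c\le f(x-x_i\mathrm e_i)\le f(x^0)+Gx_i+\tfrac L2x_i^2 .$$
Hence there is $\mu>0$ such that $x_i\ge\mu$ for all $x\in Z$ and $i\in\Gamma$.

Run IIHT at level $t$ from $x^0$, under either rule, with $\bar\alpha L<1$ and $\bar\alpha G<\mu/2$. If $x^k\in Z$, then the entries of $x^k-\alpha_k\nabla f(x^k)$ exceed $\mu/2$ on $\Gamma$ and are below $\mu/2$ elsewhere. So $x^{k+1}\in F_\Gamma$, and $x^{k+1}\in Z$ by monotonicity. If the sequence were bounded, Theorem 3.2 would make it converge to a B-stationary point in $F_\Gamma$. That point would minimize $f$ on $F_\Gamma$, which is impossible. Hence (iii) fails. □

### 3.3 Convergence rates

Once convergence is known, rates follow by standard arguments. We record them for comparison with [16, Thms. 3.3 and 3.4]. For constant stepsizes and without sign constraints, rates of this form are due to Alcantara and Lee [1, Thms. 2.1(c) and 2.2].

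**Theorem 3.4** *Let $\Omega=S_+$. Suppose that $f$ is $2s$-RC and $2s$-RSS, and that it attains its minimum on every piece. Let $x^*$ be the limit of an IIHT sequence.*

*(i) $f(x^k)-f(x^*)=o(1/k)$.*

*(ii) If $f$ is $2s$-RSC and Rule A is used, then, whether or not $\|x^*\|_0=s$,*
$$\|x^{k+1}-x^*\|\le(1-\alpha_kl_{2s})\|x^k-x^*\|\qquad\text{for all large }k.$$

**Proof** For large $k$, every piece containing $x^{k+1}$ also contains $x^*$.

(i) Sum (17) with $z=x^*$ and use $\inf_k\alpha_k>0$. The nonnegative, nonincreasing sequence $f(x^k)-f(x^*)$ is then summable, and hence is $o(1/k)$.

(ii) Let $F_\Gamma$ be a piece containing $x^{k+1}$ and $x^*$. Put $U:=\Gamma\cup\operatorname{supp}(x^k)$, so that $|U|\le2s$. Let $\psi$ be the restriction of $\frac12\|\cdot\|^2-\alpha_kf$ to $\mathbb R^n_U$. Since $\alpha_k<1/L_{2s}$,
$$0\le D_\psi(z,x)\le\tfrac12(1-\alpha_kl_{2s})\|z-x\|^2\qquad(x,z\in\mathbb R^n_U).$$
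These inequalities imply that $\nabla\psi$ is $(1-\alpha_kl_{2s})$-Lipschitz [14, Thm. 2.1.5]. We have $x^{k+1}=\mathrm P_{F_\Gamma}(\nabla\psi(x^k))$ and, by B-stationarity, $x^*=\mathrm P_{F_\Gamma}(\nabla\psi(x^*))$. The claim follows because $\mathrm P_{F_\Gamma}$ is nonexpansive. □

## 4 Examples

In all the examples, $\Omega=S_+$ with $n=2$ and $s=1$. The first two use Rule A with $\bar\alpha=1$ and $\sigma=0.01$. Their objectives satisfy (H2) with $L\le0.99$, so $\alpha_k=1$ for all $k$.

**Example 4.1 (IHT is not self-contracted).** Let $f(x)=\frac12x^\top Hx-b^\top x$, where
$$H=\begin{pmatrix}0.9&-0.25\\-0.25&0.2\end{pmatrix},\qquad b=\begin{pmatrix}1\\0.9\end{pmatrix}.$$
The eigenvalues of $H$ lie in $(0.11,0.99)$. From $x^0=0$ we obtain $x^1=\mathrm e_1$ and $x^2=1.15\,\mathrm e_2$. Thus $\|x^1-x^2\|>\|x^0-x^2\|$.

**Example 4.2 (The support may never settle).** Let $t=1/10$ and $\kappa=33/700$. Put $a_j=(1,2)^\top$ for even $j$ and $a_j=(2,1)^\top$ for odd $j$. Define $\omega$ by $\omega(0)=0$ and $\omega'(u)=\kappa\min\{1,\max\{0,2u-1\}\}$, and set
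$$\chi(x):=\sum_{j\ge0}t^{2j}\omega\big(t^{-j}\langle a_j,x\rangle\big),\qquad f(x):=0.49\|x\|^2-\chi(x).$$
The intervals $[t^j/2,t^j]$ are disjoint. Hence the even terms sum to a convex function of $\langle a_0,x\rangle$ with a $2\kappa$-Lipschitz derivative, and likewise the odd terms with $a_1$. Since $\|a_0a_0^\top+a_1a_1^\top\|=9$, the gradient of $\chi$ is $18\kappa$-Lipschitz, and $18\kappa<0.85$. So $f$ is strongly convex and satisfies (H2) with $L=0.98$.

For even $k$ and $x=t^k\mathrm e_1$,
$$x-\nabla f(x)=0.02\,x+\kappa\sum_{j\ge k}t^ja_j=t^{k+1}(27/35,\ 1)^\top.$$
The symmetric formula holds for odd $k$ and $x=t^k\mathrm e_2$. From $x^0=\mathrm e_1$, the iterates are therefore $\mathrm e_1,\ t\mathrm e_2,\ t^2\mathrm e_1,\dots$. No tail of this sequence lies in a single piece, so the results for convex feasible sets cannot be applied to a tail.

**Example 4.3 (A global minimizer is not enough).** Let $f(x)=\frac12\operatorname{dist}(x,M)^2$, where $M=\{x:x_1\ge e^{-x_2}\}$. This function is convex with a $1$-Lipschitz gradient, and $\mathrm e_1$ solves (1). The infimum of $f$ on $F_{\{2\}}$ is $0$ and is not attained. By Theorem 3.3, some IIHT sequence is unbounded.

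**Example 4.4 (The condition $\theta<1$ is needed).** Let $f(x)=\frac12\|x-\mathrm e_1-\mathrm e_2\|^2$ and $\alpha_k=1$. Then (15) holds with $\theta=1$. Both $\mathrm e_1$ and $\mathrm e_2$ are valid projections at every iteration, so (2) may alternate between them forever.

## 5 Conclusion

For a restricted convex objective, the length of an IIHT sequence is at most a constant times its diameter. The sequence therefore either converges with finite length to a local minimizer, or escapes to infinity while its values approach an unattained infimum over a face. The restricted strong convexity required in [16] can thus be replaced by restricted convexity and attainment on faces. This condition is exact in the sense of Theorem 3.3.

Two questions remain open. First, our induction yields a very large constant $C$, and we do not know the true dependence of the best constant on $n$ and $s$. Second, the proof uses (15) with $\theta<1$, so it does not cover nonmonotone line searches or the test of Rule A with $\bar\alpha\ge1/L$.
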